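# A Square-Root Dimension Barrier for Bayesian Inference on Optimal Portfolio Weights and Portfolio Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian analysis of the multi-period portfolio for an exponential utility uses one posterior to assess both the optimal weights and the risk of future wealth. We determine for how many assets any prior can serve both purposes. There are $k$ assets with normal returns and $n$ observations, with $k/n$ bounded away from one. If the Sharpe ratio has a positive finite limit, then Bernstein–von Mises limits centred at the unbiased estimators can hold simultaneously for the weights, the portfolio means and the portfolio variances if and only if $k=o(\sqrt n)$. Jeffreys' prior covers this range, so no prior extends it. We also measure the conflict. Among priors whose posterior mean and covariance of the weights are exactly calibrated for all Sharpe ratios up to a fixed bound, the best worst-case error for portfolio means and variances has order $n^{-1/2}+k/n$. It is asymptotic to $2k/n$ when $\sqrt n\ll k\ll n$. The weights alone face no barrier: we construct a prior whose credible intervals for them have asymptotically correct coverage whenever $n-k\to\infty$.

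## 1 Introduction

For an exponential utility and independent normal returns, the optimal holdings at every reallocation date are a known multiple of $w=\Sigma^{-1}\mu$, where $\mu$ and $\Sigma$ are the mean and the covariance matrix of the excess returns (Bodnar et al., 2015). Bauder et al. (2017) analyse this strategy under Jeffreys' prior and the conjugate prior. They study the posterior mean, covariance and normal approximation of the weights. From the same posterior they compute credible intervals for the wealth and default probabilities. The tangent portfolio is treated similarly by Bauder et al. (2018).

This normal approximation keeps the number of assets $k$ fixed as the window length $n$ grows. Bernstein–von Mises theorems in growing dimension are given, for example, by Spokoiny (2013) and Sarkar et al. (2023). The closest work to ours is Gao and Zhou (2016). For a Wishart prior they obtain normal limits for quadratic forms in $\Sigma$ when $k=o(n)$, and in $\Sigma^{-1}$ when $k=o(\sqrt n)$. They show that the latter condition is sharp for centring at the plug-in estimator, and leave bias-corrected centring aside. A failure caused by bias looks repairable, since priors can be designed to remove bias (Hartigan, 1965; Sakai et al., 2024).

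It is known that different functionals may call for different priors (Stein, 1959; Berger and Sun, 2008). In nonparametric models, optimal estimation of the whole parameter can conflict with efficient estimation of all its linear functionals (Bickel and Ritov, 2003; Ritov et al., 2014). These results do not decide whether a single prior can handle the weights, the portfolio means and the portfolio variances. All three have unbiased $\sqrt n$-consistent estimators even when $k$ is proportional to $n$.

We answer this question for arbitrary priors, which may be improper, discrete or dependent on $n$.

1. For the weights alone, a new prior gives correct coverage whenever $n-k\to\infty$ (Theorem 1).
2. Let $k/n$ be bounded away from one and let the Sharpe ratio have a positive finite limit. Some prior gives Bernstein–von Mises limits at the unbiased estimators for all three quantities exactly when $k=o(\sqrt n)$ (Theorem 2).
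3. For $k/n$ bounded away from one, sufficiently accurate calibration of the weights forces a worst-case error of order $k/n$ in portfolio means or variances. The sharp constant is 2 when $\sqrt n\ll k\ll n$ (Theorems 3 and 4).

The proofs borrow several classical ideas. These are the regression form of the sample weights (Britten-Jones, 1999), Stein's identity for exponential families (Hudson, 1978), the information inequality argument of Hodges and Lehmann (1951), and priors with a prescribed posterior mean (Diaconis and Ylvisaker, 1979). We also use random projections as in Diaconis and Freedman (1984) and exponential tilting of posteriors as in Castillo and Rousseau (2015).

Section 2 states the results. Section 3 evaluates the conflict at the dimensions used by Bauder et al. (2017), and Section 4 summarizes. The proofs are in the appendix (Section 5).

## 2 Bayesian analysis of optimal portfolios with many assets

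### 2.1 The model and the power priors

Fix a reallocation date $t$. The excess returns $x_1,\dots,x_n$ in the estimation window are independent $\mathcal N_k(\mu,\Sigma)$ vectors, with $\Sigma$ positive definite and $n>k+4$. Put
$$\vartheta=(\mu,\Sigma),\qquad w=\Sigma^{-1}\mu,\qquad \theta=(\mu^\top\Sigma^{-1}\mu)^{1/2},$$
so that $\theta$ is the maximal Sharpe ratio. With risk aversion $\gamma$, horizon $T$ and gross risk-free returns $R_{f,i}$, the optimal amounts held in the risky assets are $(\gamma\prod_{i=t+2}^TR_{f,i})^{-1}w$. It therefore suffices to study $w$.

If a fixed portfolio $v$ is held, the wealth satisfies
$$W_{t+1}/W_t-R_{f,t+1}\sim\mathcal N(v^\top\mu,\;v^\top\Sigma v).$$
Thus $v^\top\mu$ and $v^\top\Sigma v$ determine its quantiles and the default probability.

Let $\bar x$ and $S$ be the sample mean and the unbiased sample covariance matrix. We write
$$s=n\bar x,\quad B=\sum_i x_ix_i^\top,\quad A=B-\frac{ss^\top}{n}=(n-1)S,\quad \nu=n-k-2,\quad \kappa=\frac{k+1}{n-1}.$$
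Regressing the constant 1 on the returns gives the coefficient vector $b=B^{-1}s$ and the residual sum of squares $r=n-s^\top B^{-1}s$. With $q=\bar x^\top A^{-1}\bar x$ we have $1/r=1/n+q$. The unbiased estimator of $w$ (see Kan and Zhou, 2007) is
$$u=\nu A^{-1}\bar x=\nu b/r,\qquad\text{and}\qquad Su=(1-\kappa)\bar x. \tag{1}$$
Its Jacobian with respect to $s$, at fixed $B$, is
$$U=\nu\Big(\frac{B^{-1}}r+\frac{2bb^\top}{r^2}\Big)=\nu\Big[\Big(\frac1n+q\Big)A^{-1}+A^{-1}\bar x\bar x^\top A^{-1}\Big]. \tag{2}$$

We identify the data $x$ with the sufficient statistic $(s,B)$, which ranges over the open convex set $\mathcal D=\{A\succ0\}$. The likelihood is
$$L_\vartheta(x)=c(\vartheta)\exp\{w^\top s-\tfrac12\operatorname{tr}(\Sigma^{-1}B)\},\qquad c(\vartheta)=|\Sigma|^{-n/2}e^{-n\theta^2/2}. \tag{3}$$
A *prior* is any measure $\pi$ with $0<\int L_\vartheta(x)\,\pi(d\vartheta)<\infty$ on $\mathcal D$. Posterior draws are written $\tilde\mu,\tilde\Sigma,\tilde w$, and posterior means $\hat\mu,\hat\Sigma,\hat w$. The posterior covariance matrix of $\tilde w$ is $V$. The symbols $P_\vartheta$ and $E_\vartheta$ refer to the sampling distribution.

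The power priors $\pi_a=|\Sigma|^{-a/2}d\mu\,d\Sigma$ include the flat prior ($a=0$), the diffuse Jeffreys prior used by Bauder et al. ($a=k+1$), and the prior of Geisser and Cornfield (1963) ($a=2k$).

**Proposition 1.** *Let $d=\nu+a>k-1$. Under $\pi_a$, given the data,*
$$\tilde w\stackrel d=\frac\eta r\,b+\sqrt{\frac\eta r}\,B^{-1/2}\zeta, \tag{4}$$
*where $\eta\sim\chi^2_d$ and $\zeta\sim\mathcal N_k(0,I)$ are independent. Hence $\hat w=(d/\nu)u$ and $V=(d/\nu)U$. Moreover, $v^\top\tilde\Sigma v\stackrel d=v^\top Av/\chi^2_{d-k+1}$ and $\tilde\mu\mid\tilde\Sigma\sim\mathcal N_k(\bar x,\tilde\Sigma/n)$.*

For Jeffreys' prior, this formula for $V$ corrects the coefficient of $A^{-1}$ in Theorem 4(a) of the arXiv version of Bauder et al. (2017). Accordingly, the factor $(k-1)/k$ in their Theorem 5 should be 1.

### 2.2 A prior calibrated for the weights

Under Jeffreys' prior the Bayes weights have bias $(k+1)w/\nu$. The flat prior removes it, but its posterior exists only for $n>2k+1$. The following prior has no such restriction:
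$$\pi_*(\mu,\Sigma)=|\Sigma|^{-(k+3)/2}\int_0^\infty (y+\theta^2)^{-(k+3)/2}\,y^{(n-k-1)/2}e^{-ny/2}\,dy. \tag{5}$$

**Theorem 1.** *Let $n>k+4$. Under $\pi_*$ the following hold.*

*(a) The posterior is proper and $\tilde w$ has the representation (4) with $d=\nu$. For every $\vartheta$,*
$$E_\vartheta\hat w=w,\qquad E_\vartheta V=\operatorname{Cov}_\vartheta(\hat w).$$

*(b) Let $Q_p(\ell)$ be the posterior $p$-quantile of $\ell^\top\tilde w$. As $n-k\to\infty$, with no other condition on $k$,*
$$\sup_{\vartheta,\ \ell\ne0,\ 0<p<1}\big|P_\vartheta\{\ell^\top w\le Q_p(\ell)\}-p\big|\longrightarrow0.$$

### 2.3 Joint inference on the weights and the wealth

From now on $k\le c_0n$ for a fixed $c_0<1$. Along a sequence of true parameters, consider three families of random variables:
$$\begin{aligned}
&\text{(W)}&&\sqrt n\,v^\top(\tilde w-u), && v^\top\Sigma^{-1}v=1,\\
&\text{(M)}&&\sqrt n\,v^\top(\tilde\mu-\bar x), && v^\top\Sigma v=1,\\
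&\text{(V)}&&\sqrt n\,v^\top(\tilde\Sigma-S)v, && v^\top\Sigma v=1.
\end{aligned}$$
Each is centred at the minimum variance unbiased estimator. A family $(Y_v)$ has the *Bernstein–von Mises (BvM) property* if, for some constant $K$,
$$\sup_v E_\vartheta\inf_{0\le\sigma\le K}d_{BL}\big(\mathcal L(Y_v\mid x),\,\mathcal N(0,\sigma^2)\big)\longrightarrow0,$$
where $d_{BL}$ is the bounded Lipschitz metric. This is a weak requirement. It concerns one nonrandom direction at a time, involves no posterior moments, and does not prescribe the variance.

**Theorem 2.** *Let $k=k_n\le c_0n$. Fix any sequence of true parameters whose Sharpe ratios converge to some $\theta_\infty\in(0,\infty)$.*

*(a) There is a sequence of priors under which (W), (M) and (V) all have the BvM property if and only if $k/\sqrt n\to0$. In that case Jeffreys' prior is such a sequence.*

*(b) The BvM property holds for (W) under $\pi_*$, and for (M) and (V) under $\pi_{2k}$. If $c_0<1/2$, it holds for (W) and (M) under $\pi_0$.*

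The impossibility in (a) holds at every such parameter sequence, even for priors chosen with knowledge of that sequence.

### 2.4 The size of the conflict

We now drop the prescribed centring and the normal shape, and work with posterior moments. Fix $\bar\theta>0$ and let $\Theta=\{\vartheta:\theta\le\bar\theta\}$. For $\varepsilon\in[0,1]$ and $\beta\in[0,2]$, call a prior *$(\varepsilon,\beta)$-calibrated* if, for all $\vartheta\in\Theta$, we have $E_\vartheta|\hat w|^2<\infty$ and
$$E_\vartheta(\hat w-w)(\hat w-w)^\top\preceq(1+\varepsilon)E_\vartheta V,\qquad (E_\vartheta\hat w-w)(E_\vartheta\hat w-w)^\top\preceq\beta\,E_\vartheta V. \tag{6}$$
The first condition says that the reported uncertainty of the weights understates their error by a factor of at most $1+\varepsilon$. Overstating it is allowed. The second condition limits the bias, and for $\beta=2$ it follows from the first. The prior $\pi_*$ is $(0,0)$-calibrated, and so is $\pi_0$ when $n>2k+1$.

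The error in the moments of the wealth is measured by
$$\mathcal R(\pi)=\sup\big\|v^\top(\hat\Sigma-\Sigma)v\big\|_{L^2(P_\vartheta)}+\bar\theta^{-1}\sup\big\|v^\top(\hat\mu-\mu)\big\|_{L^2(P_\vartheta)}.$$
Both suprema run over $\vartheta\in\Theta$ and $v^\top\Sigma v=1$. The mean is scaled by $\bar\theta$ because this is its largest possible value. We set $\mathcal R=\infty$ if the posterior means do not exist on $\mathcal D$. The bias $\mathcal B(\pi)\le\mathcal R(\pi)$ is defined by replacing each $L^2$ norm by the absolute value of the expectation.

**Theorem 3.** *For every $\rho\in(0,1]$ there are $C$ and $n_0$, depending only on $\rho,c_0,\bar\theta$, with the following property. If $n\ge n_0$ and $k\le c_0n$, then every $(\varepsilon,\beta)$-calibrated prior with $\mathcal R<\infty$ satisfies*
$$(2-\rho)\frac kn\le\mathcal B+C\,\mathcal R\sqrt{\frac kn\big(1+\varepsilon k+\sqrt{\beta k}\big)}+C\sqrt{\frac\beta n}+C\frac{\sqrt k}n. \tag{7}$$

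Let $\mathcal R^*(\varepsilon)$ be the infimum of $\mathcal R$ over all $(\varepsilon,\varepsilon)$-calibrated priors.

**Theorem 4.** *Let $k\le c_0n$.*

*(a) There are positive $c,C,n_0$, depending only on $c_0,\bar\theta$, such that for $n\ge n_0$ and $0\le\varepsilon\le\min(1,n/k^2)$,*
$$c\Big(\frac1{\sqrt n}+\frac kn\Big)\le\mathcal R^*(\varepsilon)\le C\Big(\frac1{\sqrt n}+\frac kn\Big).$$

*(b) If $k/\sqrt n\to\infty$, $k/n\to0$ and $\varepsilon=o(n/k^2)$, then $\mathcal R^*(\varepsilon)\sim2k/n$. The flat prior attains this asymptotically.*

*(c) If $k/\sqrt n\to\infty$, then $\sqrt n\,\mathcal R\to\infty$ for every sequence of $(\varepsilon_n,2)$-calibrated priors with $\varepsilon_n\to0$.*

In particular, when $k$ is proportional to $n$, exact calibration of the weights rules out uniform mean square consistency of the Bayes estimates of portfolio means and variances together.

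The constraint $\tilde\mu=\tilde\Sigma\tilde w$ does not by itself force these bounds. The quantities in (6) and (7) make sense for any data-dependent probability distribution on the parameter space, and a distribution that is not a posterior can do better.

**Proposition 2.** *For $k\le c_0n$ there is a data-dependent distribution of $(\tilde\mu,\tilde\Sigma)$ that is $(0,0)$-calibrated and has $\mathcal R=O(n^{-1/2})$ and $\mathcal B=O(n^{-1})$.*

## 3 Numerical illustration

The empirical study of Bauder et al. (2017) has $k=12$ and $n\in\{52,78,104,130\}$, so $k/\sqrt n$ lies between 1.05 and 1.67. By Proposition 1, under $\pi_a$,
$$E_\vartheta\hat w=\frac{\nu+a}{\nu}\,w,\qquad E_\vartheta\hat\Sigma=\frac{n-1}{\nu+a-k-1}\,\Sigma.$$
Each entry below gives these two factors, with the weights first.

| $n$ | Flat prior $\pi_0$ | Jeffreys' prior $\pi_{k+1}$ | $\pi_{2k}$ |
|---|---|---|---|
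| 52 | 1.00, 2.04 | 1.34, 1.34 | 1.63, 1.04 |
| 78 | 1.00, 1.51 | 1.20, 1.20 | 1.38, 1.03 |
| 104 | 1.00, 1.34 | 1.14, 1.14 | 1.27, 1.02 |
| 130 | 1.00, 1.25 | 1.11, 1.11 | 1.21, 1.02 |

To first order the two relative biases add up to $2k/n$, and the exponent $a$ only divides this total. Theorem 4(b) shows that, in its asymptotic regime, no calibrated prior outside this family pays less than the flat prior.

## 4 Summary

A suitable prior gives valid inference on the optimal weights whenever $n-k\to\infty$. Under the assumptions of Theorem 2, one posterior has correctly centred normal limits for the weights, the portfolio means and the portfolio variances only when $k=o(\sqrt n)$. The Jeffreys analysis of the multi-period portfolio therefore already has the largest possible range in this sense. Beyond that range, an investor can use $\pi_*$ for the weights and $\pi_{2k}$ for the risk of a given portfolio.

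The results concern each reallocation date separately, and portfolios $v$ that are not selected from the data. We do not determine the sharp constant when $k$ is proportional to $n$, or the exact order of $\mathcal R^*(\varepsilon)$ when $\varepsilon\gg n/k^2$.

## 5 Appendix

Constants $C$ may change from line to line. They depend only on $c_0$, $\bar\theta$ and, where relevant, $\rho$. Bounds involving them are asserted for large $n$. The norm $\|\cdot\|$ is the operator norm.

### 5.1 Auxiliary results

**Lemma 1.** *Let $k\le c_0n$. Then*
$$E_\vartheta\|U\|\le C\|\Sigma^{-1}\|(1+\theta^2)/n,\qquad E_\vartheta q^2\le C(1+\theta^4)/n^2.$$
*If $\Sigma=I$ and $\theta$ is bounded, then $n\|U\|$ is bounded by a constant with probability tending to one.*

*Proof.* By equivariance we may take $\Sigma=I$. Proposition 10.4 of Halko et al. (2011), applied to a $k\times(n-1)$ standard Gaussian matrix, gives
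$$P\big\{\|A^{-1}\|\ge e^2(n-1)y^2/(n-k)^2\big\}\le y^{-(n-k-1)},\qquad y\ge1.$$
So $n\|A^{-1}\|$ has bounded second moment and is bounded with probability tending to one. The claims follow from $q\le\|A^{-1}\||\bar x|^2$, from $\|U\|\le\nu\|A^{-1}\|(1/n+2q)$, and from the independence of $A$ and $\bar x\sim\mathcal N_k(\mu,I/n)$. ∎

The density of $(s,B)$ on $\mathcal D$ is
$$p_\vartheta(x)\propto|A|^{\nu/2}L_\vartheta(x)=(|B|r/n)^{\nu/2}L_\vartheta(x). \tag{8}$$
Since $\nabla_sr=-2b$, we have $\nabla_s\log p_\vartheta=w-u$.

**Lemma 2.** *For every $\vartheta$, $E_\vartheta u=w$ and $\operatorname{Cov}_\vartheta(u)=E_\vartheta U$. For every prior and every $\ell$,*
$$E_\vartheta\,\ell^\top V\ell=E_\vartheta\big[\ell^\top(\hat w-w)\;\ell^\top(u-w)\big], \tag{9}$$
$$E_\vartheta\,\hat\mu=E_\vartheta\big[\hat\Sigma(\hat w+u-w)\big], \tag{10}$$
*provided that the posterior means occurring in the respective identity exist on $\mathcal D$ and are square integrable.*

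*Proof.* Let $f$ be a $C^1$ vector field on $\mathcal D$ with $E_\vartheta|f|^2<\infty$, whose divergence in $s$ is nonnegative or integrable. We claim that
$$E_\vartheta\operatorname{div}_sf=E_\vartheta f^\top(u-w).$$
Take a smooth nondecreasing $\chi$ that equals 0 on $[0,1]$ and 1 on $[2,\infty)$. For fixed $B$, the field $\chi(jr)f$ has compact support in $s$, so the claim holds for it by integration by parts. The gradient of $\chi(jr)$ is bounded by a constant times $|u|\mathbf 1\{r\le2/j\}$. Also $E_\vartheta|u|^2<\infty$, because $n>k+4$. Letting $j\to\infty$ proves the claim by dominated or monotone convergence.

The choices $f=\ell$ and $f=\ell\ell^\top u$ give the first two assertions.

By (3), posterior means are ratios of Laplace transforms that converge absolutely on the open set $\mathcal D$. They are therefore smooth, and their derivatives in $s$ are posterior covariances with $\tilde w$. Using $\tilde\Sigma\tilde w=\tilde\mu$, we get
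$$\operatorname{div}_s(\ell\ell^\top\hat w)=\ell^\top V\ell\ge0,\qquad\operatorname{div}_s(\hat\Sigma v)=v^\top\hat\mu-v^\top\hat\Sigma\hat w.$$
The second divergence is integrable. The claim applied to these two fields gives (9) and (10). ∎

The next family of measures yields both the prior $\pi_*$ and the lower bound of Theorem 3.

**Lemma 3.** *Fix $\Psi\succ0$, $w_0\in\mathbb R^k$ and $d>0$. For $\tau>0$ and $z\in\mathbb R^k$, define $\vartheta$ by*
$$\Sigma^{-1}=\Psi+zz^\top,\qquad w=w_0+\tau z,$$
*and give $(\tau,z)$ the measure*
$$c(\vartheta)^{-1}\tau^{d-1}e^{-n\tau^2/2}\,d\tau\,dz. \tag{11}$$
*The marginal likelihood is a constant times $e^{w_0^\top s-\operatorname{tr}(\Psi B)/2}|B|^{-1/2}r^{-d/2}$. Given the data, $\tau^2\sim\chi^2_d/r$ and $\tau z$ has the law (4), with mean $(d/\nu)u$ and covariance matrix $(d/\nu)U$.*

*Proof.* The product of (3) and the density in (11) is
$$e^{w_0^\top s-\operatorname{tr}(\Psi B)/2}\;\tau^{d-1}e^{-r\tau^2/2}\;e^{-(z-\tau b)^\top B(z-\tau b)/2}.$$
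All assertions can be read off from this expression and (2). ∎

### 5.2 Proofs of Proposition 1 and Theorem 1

*Proof of Proposition 1.* The usual conjugate calculation gives $\tilde\Sigma^{-1}\sim\mathcal W_k(d,A^{-1})$ and $\tilde\mu\mid\tilde\Sigma\sim\mathcal N_k(\bar x,\tilde\Sigma/n)$. The marginal likelihood is $m(s,B)\propto|A|^{-d/2}\propto(|B|r)^{-d/2}$. The law of $v^\top\tilde\Sigma v$ is the standard marginal of an inverse Wishart matrix (Muirhead, 1982, Section 3.2).

By (3), the posterior moment generating function of $\tilde w$ near zero is $m(s+\cdot,B)/m(s,B)$. This coincides with the one in Lemma 3 for $w_0=0$, which proves (4). ∎

*Proof of Theorem 1.* (a) Take $w_0=0$ and $d=\nu$ in Lemma 3, and mix over $\Psi\succ0$ with the measure $|\Psi|^{(n-k-1)/2}d\Psi$. The posterior is proper, with $\Psi\sim\mathcal W_k(n,B^{-1})$ independent of $(\tau,z)$. So (4) holds, $\hat w=u$ and $V=U$, and Lemma 2 gives the two identities.

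It remains to identify the induced prior. Substitute $z=w/\tau$ and $\Psi=\Sigma^{-1}-ww^\top/\tau^2$. Then $\Psi\succ0$ means $\tau>\theta$, and $|\Psi|=|\Sigma|^{-1}(1-\theta^2/\tau^2)$. The density of $(w,\Sigma^{-1})$ is therefore
$$|\Sigma|^{(k+1)/2}\int_\theta^\infty(\tau^2-\theta^2)^{(n-k-1)/2}\,\tau^{-k-2}\,e^{-n(\tau^2-\theta^2)/2}\,d\tau.$$
Put $y=\tau^2-\theta^2$ and use $dw\,d\Sigma^{-1}=|\Sigma|^{-(k+2)}d\mu\,d\Sigma$. This gives (5) up to a constant.

(b) The law (4) is equivariant under linear changes of the assets, so we may assume $\ell^\top w=w_1$. Regress the first return on a constant and the other returns. If $\alpha$ is the population intercept and $\sigma^2$ the residual variance, then $w_1=\alpha/\sigma^2$.

Condition on the other returns. Project them out of the constant vector and of the first return series, and let $M=(m_{ij})_{i,j=0,1}$ be the Gram matrix of the two residual vectors. Then
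$$b_1=m_{01}/m_{11},\qquad (B^{-1})_{11}=1/m_{11},\qquad r=|M|/m_{11}.$$
The estimated intercept is $m_{01}/m_{00}=\alpha+\sigma Z/\sqrt{m_{00}}$, and the residual sum of squares is $|M|/m_{00}=\sigma^2Q$. Here $Z\sim\mathcal N(0,1)$ and $Q\sim\chi^2_m$ are independent, with $m=n-k$. Put $\lambda=\alpha\sqrt{m_{00}}/\sigma$. Then (4) becomes
$$\sigma\sqrt{m_{00}}\,(\tilde w_1-w_1)\stackrel d=\lambda\Big(\frac\eta Q-1\Big)+\frac\eta QZ+\sqrt{\frac\eta Q}\,\zeta_1,\qquad\eta\sim\chi^2_{m-2}.$$

Let $\varphi=\arctan(\lambda\sqrt{2/m})$, $\eta'=(\eta-m)/\sqrt{2m}$ and $Q'=(Q-m)/\sqrt{2m}$. After multiplication by $\cos\varphi$, the right side equals
$$(\eta'\sin\varphi+\zeta_1\cos\varphi)-(Q'\sin\varphi-Z\cos\varphi)+o_P(1),$$
uniformly in $\lambda$ as $m\to\infty$. The two brackets are independent and asymptotically standard normal, uniformly in $\varphi$. Hence the posterior probability of $\{\tilde w_1\le w_1\}$ equals $\Phi(Q'\sin\varphi-Z\cos\varphi)+o_P(1)$. Its law converges to the uniform law, uniformly in $\lambda$. Averaging over the other returns proves (b). ∎

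### 5.3 Proof of Theorem 2

A linear change of the assets maps priors to priors and preserves the three families. We may therefore assume $\Sigma=I$.

*The positive assertions.* If (4) holds, then
$$\sqrt n\,v^\top(\tilde w-u)\stackrel d=\frac{\eta-\nu}{\sqrt{2\nu}}\cdot\sqrt{\frac{2n}\nu}\,v^\top u+\sqrt{\frac\eta\nu}\,\zeta_1\cdot\sqrt{\frac{n\nu\,v^\top B^{-1}v}r}.$$
The squares of the two data-dependent coefficients add up to $nv^\top Uv$. By Lemma 1, (W) has the BvM property whenever $d-\nu=o(\sqrt n)$.

For the power priors, use Proposition 1 and $v^\top Av\sim\chi^2_{n-1}$. These show that (M) has the property if $(d-k+1)/n$ is bounded away from zero, and that (V) has it if $d-k+1=n+o(\sqrt n)$. Taking $d=\nu$, $d=\nu+2k$ and $d=n-1$ proves (b) and the sufficiency in (a).

*Necessity.* Suppose that all three families have the BvM property and that $k/\sqrt n\not\to0$. Pass to a subsequence with $\sqrt n/k\to\lambda\in[0,\infty)$. In particular $k\to\infty$. Write $\mu=w=\theta v$ with $|v|=1$.

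**Step 1: an identity for posterior draws.** Put $G=\tilde\Sigma-S$ and
$$\Delta_1=\tilde w-u,\qquad\Delta_2=Gv,\qquad\Delta_3=u-w,\qquad\Delta_4=(S-I)v.$$
Let $\Gamma_{ij}=(n/k)\Delta_i^\top\Delta_j$, and let $Z_W,Z_M,Z_V$ be the members of the three families in direction $v$. Expanding $v^\top\tilde\mu=v^\top(S+G)(u+\Delta_1)$ and using (1) gives
$$\frac{\sqrt n}k(Z_M-Z_W-\theta Z_V)=-\frac{n\kappa}k\,v^\top\bar x+\Gamma_{14}+\Gamma_{23}+\Gamma_{12}. \tag{12}$$

**Step 2: a random direction.** Let $\ell$ be uniform on the unit sphere, independent of the data and of the posterior draw. Put
$$Y_i=\sqrt n\,\ell^\top\Delta_i,\qquad Y_\pm=\sqrt n\,(v\pm\ell)^\top G(v\pm\ell),$$
so that $Y_2=(Y_+-Y_-)/4$. By (W) and (V), the variables $Y_1$ and $Y_\pm$ are tight. The variables $Y_3$ and $Y_4$ have bounded second moments, since $E|\Delta_3|^2=E\operatorname{tr}U\le Ck/n$ and $E|\Delta_4|^2=\kappa$.

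Write $\ell$ as a normalized standard Gaussian vector. This shows that $Y=(Y_1,\dots,Y_4)$ is $1+o_P(1)$ times a vector whose conditional law given $\Gamma$ is $\mathcal N_4(0,\Gamma)$. Hence $\Gamma$ is tight, and every joint limit satisfies
$$Y\mid\Gamma\sim\mathcal N_4(0,\Gamma). \tag{13}$$

**Step 3: shifting the data.** For fixed $h>0$ let $x^h=(s+h\sqrt n\,\ell,\,B)$. A superscript $h$ marks statistics computed from $x^h$. By (2) and Lemma 1, $\ell^\top B^{-1}\ell/r=O_P(n^{-2})$. Also $\ell^\top u=O_P(1)$. Therefore
$$\frac{r^h}r=1-\frac{2h\sqrt n}\nu\,\ell^\top u-h^2n\frac{\ell^\top B^{-1}\ell}r=1-\frac{2h\sqrt n}\nu\,\ell^\top u+O_P(n^{-1}).$$
So $x^h\in\mathcal D$ with probability tending to one, and (8) gives
$$\log\frac{p_\vartheta(x^h)}{p_\vartheta(x)}=h\sqrt n\,\ell^\top w+\frac\nu2\log\frac{r^h}r=-hY_3+O_P(1)=O_P(1).$$
For any event $\mathcal E$ and any $J>0$, translating $s$ yields
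$$P\{(x^h,\ell)\in\mathcal E\}\le P\{p_\vartheta(x)>Jp_\vartheta(x^h)\}+J\,P\{(x,\ell)\in\mathcal E\}.$$
Events that are asymptotically negligible for $(x,\ell)$ are thus negligible for $(x^h,\ell)$. In particular, the normal approximations in the directions $\ell$ and $v\pm\ell$ also hold at $x^h$, with the centres $u^h$ and $S^h$.

These centres are given by
$$u^h=\frac r{r^h}\Big(u+h\sqrt n\,\frac{\nu B^{-1}\ell}r\Big),\qquad A^h=A-h\sqrt n(\ell\bar x^\top+\bar x\ell^\top)-h^2\ell\ell^\top.$$
In probability, $\ell^\top v\to0$, $\ell^\top\bar x\to0$ and $v^\top\bar x\to\theta_\infty$. It follows that
$$\sqrt n\,\ell^\top(u^h-u)=O_P(1),\qquad\sqrt n\,(v\pm\ell)^\top(S^h-S)(v\pm\ell)\stackrel P\longrightarrow\mp2h\theta_\infty. \tag{14}$$

**Step 4: Bayes' rule fixes a covariance.** Let $F_n$ be the law of $(Y_1,Y_+,Y_-)$ given $(x,\ell)$. Let $F_n^h$ be the law of the same vector, still centred at $u$ and $S$, when the parameter is drawn from the posterior at $x^h$. On the negligible event $x^h\notin\mathcal D$ put $F_n^h=F_n$. Outside this event, (3) gives
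$$F_n^h(dy)\propto e^{hy_1}F_n(dy).$$

By Step 3, the one-dimensional marginals of these random measures are tight, and hence so are the measures. Pass to a subsequence along which $F_n$, all $F_n^h$ with $h\in\{1,\frac12,\frac13,\dots\}$, and the variables of Steps 1 and 2 converge jointly in law. Denote the limiting measures by $F$ and $F^h$, and keep the notation for the limiting variables.

Almost surely, the marginals of $F$ are centred normal laws with variances bounded by a constant. By (14), the $y_\pm$-marginal of $F^h$ is normal with mean $\mp2h\theta_\infty$. For continuous compactly supported $\phi$ and $\psi$, the relation
$$F_n^h(\phi)\,F_n(\psi e^{hy_1})=F_n^h(\psi)\,F_n(\phi e^{hy_1})$$
passes to the limit. Hence $F^h\propto e^{hy_1}F$ almost surely, and
$$\int y_\pm e^{hy_1}\,dF=\mp2h\theta_\infty\int e^{hy_1}\,dF.$$
Subtract $\int y_\pm\,dF=0$, divide by $h$ and let $h\to0$. The normal marginals justify dominated convergence, and we obtain
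$$\int y_1y_\pm\,dF=\mp2\theta_\infty. \tag{15}$$

**Step 5: the contradiction.** The variables $Y_3$ and $Y_4$ are functions of $(x,\ell)$. So $F_n$ is the conditional law of $(Y_1,Y_+,Y_-)$ given $(F_n,Y_3,Y_4)$. Testing against bounded continuous functions shows that this remains true in the limit.

All limiting $Y_i$ are square integrable. Since $F$ has centred marginals, $EY_1Y_4=EY_2Y_3=0$. By (15), $EY_1Y_2=-\theta_\infty$. By (13), $\Gamma$ is integrable with $E\Gamma_{ij}=EY_iY_j$. Finally, the limits of $Z_W,Z_M,Z_V$ are mixtures of centred normal laws with bounded variances, so they have mean zero.

Taking expectations in the limit of (12) now gives
$$0=-\theta_\infty+0+0-\theta_\infty,$$
which contradicts $\theta_\infty>0$. ∎

### 5.4 Proofs of Theorems 3 and 4 and Proposition 2

The next lemma says that a statistic with small expectation is, on average over suitable parameters, nearly uncorrelated with $u$.

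**Lemma 4.** *Let $k\le c_0n$ and $\rho\in(0,1]$. For large $n$ there is a probability measure $\Lambda$ concentrated on a set $\mathcal G\subset\Theta$ on which*
$$\Sigma\preceq I,\qquad\|\Sigma^{-1}\|\le C,\qquad|w|\le\bar\theta,\qquad\mu_1\ge(1-\rho/2)\bar\theta. \tag{16}$$
*With $\bar E=\int E_\vartheta\,\Lambda(d\vartheta)$, every $\mathbb R^k$-valued statistic $f$ with $\bar E|f|^2<\infty$ satisfies*
$$\big|\bar Ef^\top(u-w)\big|\le C\sqrt{\frac kn}\,\sup_{\mathcal G}|E_\vartheta f|+\frac C{\sqrt n}\big(\bar E|f|^2\big)^{1/2}. \tag{17}$$

*Proof.* Let $\theta_0=(1-\rho/4)\bar\theta$. Apply Lemma 3 with $\Psi=I$, $w_0=(\theta_0,0,\dots,0)^\top$ and $d=\delta\nu$, where $\delta\in(0,1/4]$ is fixed below. The Sherman–Morrison formula gives
$$\theta^2=\theta_0^2+\tau^2-\frac{(\tau-\theta_0z_1)^2}{1+|z|^2}.$$
Put $(y_0,y)=(\tau,z)/\sqrt{1+|z|^2}$ and $D=y_0-\theta_0y_1$. We have $dz=(1-|y|^2)^{-(k+2)/2}dy$. So (11) has a density proportional to
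$$\psi_m=y_0^{d-1}(1-|y|^2)^{m/2}e^{-nD^2/2},\qquad y_0>0,\ |y|<1,$$
with $m=\nu-d$. This measure is finite. Let $\Lambda_0$ be its normalization.

For any $m>0$, write $E_m$ for expectation under the normalized $\psi_m$. The divergences of the fields $(y_0,y)\psi_m$ and $(y_0,y_1,0,\dots,0)\psi_m$ integrate to zero. This gives
$$mE_m|z|^2+nE_mD^2=d+k,\qquad mE_mz_1^2+nE_mD^2=d+1.$$
Also $y_0\le|D|+\bar\theta|z_1|$. For $d\ge1$ and $m\ge\nu/2$ we conclude that
$$E_m|z|^2\le C_0,\qquad E_mz_1^2\le C_0\delta,\qquad E_my_0^2\le C_0\delta, \tag{18}$$
where $C_0$ does not depend on $\delta$.

By Markov's inequality, the set
$$\mathcal G=\{|z|^2\le6C_0,\ z_1^2\le6C_0\delta,\ y_0^2\le6C_0\delta\}$$
has $\Lambda_0$-probability at least $1/2$. On this set, both $|w-w_0|=\tau|z|$ and $|\mu_1-w_1|\le|z_1||w|$ are at most $C_1\sqrt\delta$, with $C_1$ independent of $\delta$. Fix $\delta$ so that $C_1\sqrt\delta\le\rho\bar\theta/8$. Then (16) holds, and $\theta\le|w|$ shows that $\mathcal G\subset\Theta$. Let $\Lambda=\Lambda_0(\cdot\mid\mathcal G)$, so that $\Lambda\le2\Lambda_0$.

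Write $\bar E_0=\int E_\vartheta\,\Lambda_0(d\vartheta)$. We have $\|\Sigma^{-1}\|=1+|z|^2$, $\theta^2\le\theta_0^2+\tau^2$ and $(1+|z|^2)\psi_m=\psi_{m-2}$. For $m=\nu-d$, Lemma 1 and (18) therefore give
$$\begin{aligned}
n\bar E_0\|U\|&\le C\,E_m\big[(1+|z|^2)^2(1+y_0^2)\big]\\
&=C\,E_m(1+|z|^2)\,E_{m-2}(1+|z|^2)\,E_{m-4}(1+y_0^2)\le C.
\end{aligned}$$

Now let $\xi=(w-w_0)/\delta$, a function of the parameter alone. By Lemma 3, its posterior under $\Lambda_0$ has mean $u$ and covariance matrix $U/\delta$. The Cauchy–Schwarz inequality, applied to $|f|$ and to the component of $u-\xi$ along $f$, yields
$$|\bar Ef^\top(u-\xi)|\le(\bar E|f|^2)^{1/2}\big(2\bar E_0\|U\|/\delta\big)^{1/2}\le Cn^{-1/2}(\bar E|f|^2)^{1/2}.$$
On the other hand, $\bar Ef^\top(\xi-w)=\bar E[(E_\vartheta f)^\top(\xi-w)]$, and
$$\bar E|\xi-w|^2\le2\bar E|\xi-u|^2+2\bar E|u-w|^2\le C\,\bar E_0\operatorname{tr}U\le Ck/n.$$
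Adding the two contributions proves (17). ∎

*Proof of Theorem 3.* Put $\Delta=u-w$ and $g=\hat w-u$. We first show that calibration makes $g$ small.

Let $\vartheta\in\mathcal G$ and $|\ell|=1$. Lemmas 1 and 2 give $E_\vartheta(\ell^\top\Delta)^2\le C/n$. By (9), the number $\mathcal V=E_\vartheta\ell^\top V\ell$ is finite. The Cauchy–Schwarz inequality and (6) then give $\mathcal V^2\le2\mathcal V\,C/n$, so $\mathcal V\le C/n$. The second condition in (6) implies
$$|E_\vartheta g|\le C\sqrt{\beta/n}. \tag{19}$$
Subtracting (9) from the mean squared error of $\ell^\top\hat w$ gives
$$E_\vartheta(\ell^\top g)^2+E_\vartheta[\ell^\top g\;\ell^\top\Delta]\le\varepsilon\mathcal V\le C\varepsilon/n.$$
Sum over an orthonormal basis, integrate against $\Lambda$, and apply (17) and (19). The finite number $N=(\bar E|g|^2)^{1/2}$ then satisfies $N^2\le C(\varepsilon k+\sqrt{\beta k})/n+CN/\sqrt n$. Hence
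$$N^2\le C\big(1+\varepsilon k+\sqrt{\beta k}\big)/n. \tag{20}$$

Next let $v$ be the first coordinate vector and put $f=(\hat\Sigma-S)v$. Identity (10) reads $E_\vartheta\hat\mu=E_\vartheta\hat\Sigma(w+g+2\Delta)$, and (1) gives $E_\vartheta S\Delta=-\kappa\mu$. Rearranging,
$$\begin{aligned}
2\kappa\mu_1={}&v^\top(E_\vartheta\hat\Sigma-\Sigma)w-v^\top(E_\vartheta\hat\mu-\mu)\\
&+v^\top\Sigma E_\vartheta g+E_\vartheta v^\top(\hat\Sigma-\Sigma)g+2E_\vartheta f^\top\Delta.
\end{aligned} \tag{21}$$

We integrate (21) against $\Lambda$. By (16), the left side is at least $(2-\rho)\bar\theta k/n$, and the first two terms on the right add up to at most $\bar\theta\mathcal B$. By (19), the third term is at most $C\sqrt{\beta/n}$.

Since $\Sigma\preceq I$, polarization shows that each entry of $\hat\Sigma-\Sigma$ has $L^2$ norm at most $\mathcal R$. Thus $E_\vartheta|(\hat\Sigma-\Sigma)v|^2\le k\mathcal R^2$, and the fourth term contributes at most $\sqrt k\,\mathcal RN$.

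Finally, $|E_\vartheta f|\le\mathcal R$. Also $E_\vartheta|(S-\Sigma)v|^2\le\kappa$, so $(\bar E|f|^2)^{1/2}\le\sqrt k\,\mathcal R+\sqrt\kappa$. By (17), the last term contributes at most $C\mathcal R\sqrt{k/n}+C\sqrt k/n$. Inserting (20) and dividing by $\bar\theta$ proves (7). ∎

*Proof of Theorem 4.* We begin with the upper bounds. For $k\le n/4$ and large $n$, the flat prior is $(0,0)$-calibrated, with $\hat\mu=\bar x$ and $\hat\Sigma=A/(n-2k-3)$. Hence
$$\mathcal R(\pi_0)=\frac{\sqrt{(2k+2)^2+2(n-1)}}{n-2k-3}+\frac1{\bar\theta\sqrt n}.$$
This gives the upper bound in (b), and in (a) for $k\le n/4$.

For $k>n/4$ it suffices to show that $\mathcal R(\pi_*)\le C$. In the construction of $\pi_*$ we have $\tilde\Sigma\preceq\Psi^{-1}$ and $\tilde\theta\le\tau$, so $(v^\top\tilde\mu)^2\le\tau^2v^\top\Psi^{-1}v$. Taking posterior means gives
$$0\le v^\top\hat\Sigma v\le\frac{v^\top Bv}{n-k-1},\qquad(v^\top\hat\mu)^2\le\nu\Big(\frac1n+q\Big)\frac{v^\top Bv}{n-k-1}.$$
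For $\vartheta\in\Theta$ and $v^\top\Sigma v=1$, the variable $v^\top Bv/n$ is bounded in $L^2$, and so is $nq$ by Lemma 1. Thus $\mathcal R(\pi_*)\le C$.

We turn to the lower bounds. Take $\mu=0$ and compare $\Sigma=I$ with $\Sigma=\operatorname{diag}(1+n^{-1/2},1,\dots,1)$. The Kullback–Leibler divergence between the two samples is at most $1/4$. Le Cam's two-point bound therefore gives $\mathcal R\ge cn^{-1/2}$ for every estimator.

For $\beta=\varepsilon$ we have $\sqrt{\beta k}\le1+\varepsilon k$, so (7) yields
$$(2-\rho)\frac kn\le\mathcal R\Big(1+C\sqrt{\frac kn+\frac{\varepsilon k^2}n}\Big)+\frac C{\sqrt n}.$$
With $\rho=1$ and the two-point bound, this proves (a). Under the assumptions of (b), the square root tends to zero and $n^{-1/2}=o(k/n)$. Letting $n\to\infty$ and then $\rho\to0$ proves (b).

For (c), suppose that $\sqrt n\,\mathcal R$ is bounded along a subsequence. The right side of (7) is then
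$$O(n^{-1/2})+O\Big(\frac kn\sqrt{k^{-1}+\varepsilon_n+k^{-1/2}}\Big)=o(k/n),$$
which is impossible. ∎

*Proof of Proposition 2.* Given the data, draw $\zeta\sim\mathcal N_k(0,U)$ and put $\omega=U^{-1}\zeta$. Define
$$\tilde w=u+\zeta,\qquad H=I+\omega\bar x^\top A^{-1},\qquad\tilde\Sigma=HSH^\top,\qquad\tilde\mu=\tilde\Sigma\tilde w.$$
The matrix $\tilde\Sigma$ is almost surely positive definite. Since $\hat w=u$ and $V=U$, Lemma 2 gives $(0,0)$-calibration.

We have $(n-1)\tilde\Sigma=A+\omega\bar x^\top+\bar x\omega^\top+q\,\omega\omega^\top$. Given the data, $\omega\zeta^\top$ has mean $I$ and all odd moments vanish. Therefore
$$\hat\Sigma=S+\frac{q\,U^{-1}}{n-1},\qquad\hat\mu=\hat\Sigma u+\kappa\bar x=\bar x+\frac{q\,U^{-1}u}{n-1}.$$
By (2), $U\succeq\nu qA^{-1}$ and $U\bar x=(1/n+2q)u$. Hence $S\preceq\hat\Sigma\preceq(1+1/\nu)S$, and $\hat\mu=(1+\phi)\bar x$ with $0\le\phi\le1/(2n-2)$. The bounds on $\mathcal R$ and $\mathcal B$ follow from the first two moments of $v^\top Sv$ and $v^\top\bar x$. ∎
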